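# $d$-SEPARATION IN TIME NEARLY QUADRATIC IN THE CHANGE OF EVIDENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Geiger, Verma and Pearl showed how to find, in time $O(|E|)$, all nodes of a Bayesian network that are $d$-separated from a set $J$ by an evidence set $L$. We show that the traversal of the network can be avoided once it has been preprocessed together with an arbitrary reference evidence set $L_0$. If $k=|J|+|L\triangle L_0|$, then $\tilde O(k^2)$ time suffices, after which any node is classified in time $\tilde O(k)$. Earlier methods give $k^{\omega}$ in place of $k^2$, where $\omega$ is the exponent of matrix multiplication. The algorithm is randomized and uses $O(|V|^2)$ space. It also admits deterministic nodes and changes to the links.

## 1. INTRODUCTION

A Bayesian network consists of a directed acyclic graph (dag) $D=(V,E)$ and a distribution that factors into one conditional distribution for each node given its parents [Pearl 1988]. Before computing a posterior $P(x_J\mid x_L)$, one wants to know which other variables, and which stored parameters, can affect it. Geiger, Verma and Pearl [1989] reduced both questions to finding the set

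$$K=\{\alpha\notin J\cup L \mid L \text{ $d$-separates } J \text{ from } \alpha\}, \qquad (1)$$

and their main result is an algorithm that finds $K$ in linear time.

Linear time is the best possible for a network that is examined once. Often, however, many queries are put to one network. Their evidence sets may be small, or they may be large but differ from a fixed set $L_0$ by a few observations added or withdrawn. The cost of such a query ought to be governed by $k=|J|+|L\triangle L_0|$, where $\triangle$ is symmetric difference. The best bound of this kind that we can obtain from earlier work comes from the reachability oracle of van den Brand and Saranurak [2019]. With $n=|V|$, it takes $n^{\omega+o(1)}$ preprocessing time, $O(n^2)$ space and $k^{\omega+o(1)}$ time per query. At present $\omega\le 9/4$ is known [OpenAI 2026].

This paper lowers the query time to $\tilde O(k^2)$ with no increase in space or preprocessing time (Theorem 8). Here $\tilde O$ hides powers of $\log n$. Membership in $K$ is then decided in time $\tilde O(k)$ per node, and the relevant variables and parameters are listed in time $\tilde O(k)$ per item. When $L_0=\varnothing$, the query time is $O(k^2\log^2 k)$ and the membership time is $O(k)$, whatever the size of the network. Unlike the linear time algorithm, ours has a small probability of error.

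## 2. $d$-SEPARATION AND CHAINS OF TREKS

This section restates $d$-separation in terms of common causes. It then decomposes the reference evidence in a way that withstands changes at a few nodes. Throughout, $V=\{1,\dots,n\}$ with $n\ge2$, every link leads from a smaller node to a larger one, and $m=n+|E|$. Directed paths may have length zero, and logarithms are to base 2. Each node is declared either a *chance* node or a *deterministic* node.

**Definition:** Let $L\subseteq V$. A node is *live* if it is in $L$ or has a descendant in $L$. A node is *determined* if it is in $L$, or if it is deterministic and all its parents are determined.

**Definition:** A *walk* may traverse links in either direction and may repeat nodes and links. An interior occurrence of a node is *head-to-head* if both adjacent links point into it. A walk is *active* if its head-to-head occurrences are live and all its other occurrences, including the ends, are undetermined. A *trail* is a walk without repeated nodes. For disjoint sets $J,L,Z$ we say that $L$ *$d$-separates* $J$ from $Z$, written $I(J,L,Z)_D$, if no active trail joins $J$ to $Z$.

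When all nodes are chance nodes, this is the criterion of [Geiger et al. 1989]. In general it is the extension known as $D$-separation [Geiger et al. 1990; Shachter 1998]. It identifies exactly the independencies shared by all distributions compatible with the network.

**Definition:** Let $D_L$ be the dag obtained from $D$ by deleting all links that leave nodes of $L$. A *trek* of $D_L$ is a pair of directed paths in $D_L$, not necessarily disjoint, that start at the same chance node, its *top*. The last nodes of the two paths are its *ends*. We write $u\sim v$ if some trek has ends $u$ and $v$. A *chain* from $u$ to $v$ is a sequence of treks witnessing
$$u\sim l_1\sim\dots\sim l_t\sim v,\qquad t\ge0,\quad l_1,\dots,l_t\in L.$$

Two facts are immediate from the definition.

(T1) Any two nodes $u,v$ lying on one trek satisfy $u\sim v$.

(T2) A live node $b$ has a directed path in $D_L$ to some $l\in L$, and then $u\sim b$ implies $u\sim l$.

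The next lemma is essentially the description of separation that underlies the Bayes-ball algorithm [Shachter 1998].

**Lemma 1:** Two distinct nodes $\alpha,\beta\notin L$ are joined by an active trail iff they are joined by a chain.

**Proof:** By induction on the numbering, a node outside $L$ is undetermined iff it is reached in $D_L$ from a chance node.

Cut an active trail at its head-to-head nodes. Each piece has the form $u\leftarrow\dots\leftarrow w\to\dots\to v$, where one side may be empty. Every node at which a link of the piece originates is undetermined. Hence the piece lies in $D_L$ and $w$ is reached in $D_L$ from a chance node, so $u\sim v$. The cut points are live, and (T2) replaces them by nodes of $L$.

Conversely, take a chain with the fewest treks. Each of its treks has distinct ends, so no top is in $L$. Read each trek from one end up to its top and down to the other end. In the resulting walk, the head-to-head occurrences are the $l_i$. All other occurrences are outside $L$ and are reached from a chance node. The walk is therefore active.

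It remains to show that a shortest active walk from $\alpha$ to $\beta$ is a trail. If $v$ occurs twice, remove the part between the two occurrences. If the merged occurrence is not head-to-head, then one of the original two was not, and $v$ is undetermined. Suppose it is head-to-head. Then either the first original occurrence was head-to-head, or the removed part begins with a link out of $v$. In the latter case, acyclicity forces that part to reach a head-to-head occurrence of a descendant of $v$. In both cases $v$ is live. So the shorter walk is active, a contradiction. $\square$

For the rest of this section we fix $L_0\subseteq V$ and put $D_0=D_{L_0}$. Paths, treks and chains are those of $D_0$.

**Lemma 2:** Let $U\subseteq L_0$ and let $q$ be a positive integer. There are an undirected forest $T$ with node set $U$, a chain joining the ends of each edge of $T$, a set $X\subseteq V$, and for each $b\in X$ a directed path from $b$ to $L_0$, called its *anchor*, such that:

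(a) every node of $V$ lies on $O(q\log^2 n)$ of these chains;

(b) every chain that joins two different trees of $T$ meets $X$;

(c) $|X|\le 2|U|/q$, and the anchors are pairwise node-disjoint.

The construction uses $O(\log^2n)$ maximum flows, of total value $O(|U|)$, in networks with $O(m)$ arcs.

**Proof:** Form a directed graph with two *states* $v^\uparrow,v^\downarrow$ for each node $v$. A link $u\to v$ of $D_0$ gives the arcs $v^\uparrow\to u^\uparrow$ and $u^\downarrow\to v^\downarrow$. A chance node $w$ gives the arc $w^\uparrow\to w^\downarrow$. A node $z\in L_0$ gives the arc $z^\downarrow\to z^\uparrow$. Chains from $u$ to $v$ correspond to directed walks from $u^\uparrow$ to $v^\downarrow$ through the same nodes.

Start with $Y=\varnothing$ and with each node of $U$ as an *unfinished* tree. We proceed in phases until all trees are finished.

In a phase with $t$ unfinished trees, number them in binary with $\lceil\log t\rceil$ digits. For each position and each digit value we compute one integral maximum flow. The *senders* are the unfinished trees that have this digit and have not yet sent flow in this phase. The *receivers* are all unfinished trees with the other digit. The source has an arc of capacity 1 to a new node for each sender, and this node has arcs to $u^\uparrow$ for all $u$ in the sender. The state $v^\downarrow$ has an arc to the sink for all $v$ in a receiver. Every state has capacity $q$, and all other capacities are unbounded.

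A flow of value $f$ yields $f$ chains from distinct senders to receivers, and each node lies on at most $2q$ of them. A minimum cut consists of saturated source arcs and at most $f/q$ states. Add the nodes of these states to $Y$. If a sender sends nothing, its source arc is not in the cut, so every chain from it to a receiver meets $Y$.

At the end of the phase, take the chains found one at a time, and add an edge between the ends of each unless this closes a cycle. Declare finished every tree that took part in no merger. Such a tree sent nothing, and each of the other $t-1$ trees was a receiver in some flow in which it was a sender. Hence every chain from it to one of those trees meets $Y$. Chains can be reversed, so at termination every chain between different trees meets $Y$.

Each phase at least halves the number of unfinished trees. There are thus $O(\log^2n)$ flows, which gives (a). The flows of a phase have total value at most $t$. So all flows together have value at most $2|U|$, and $|Y|\le2|U|/q$.

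Finally, let $X$ be a smallest set of nodes that meets every directed path from $Y$ to $L_0$. Then $|X|\le|Y|$. By Menger's theorem there are $|X|$ disjoint paths from $Y$ to $L_0$, and each contains exactly one node of $X$. Their final segments are the anchors, and one more flow finds them. This gives (c). If a chain has both ends in $L_0$, then each of its nodes has a directed path to $L_0$ within the chain. So if the chain meets $Y$ it also meets $X$, which gives (b). $\square$

We apply the lemma repeatedly. Put $h=\lfloor\log n\rfloor+1$, $q=4h$ and $U_0=L_0$. For $i=0,\dots,h-1$, Lemma 2 applied to $U_i$ gives a forest $T_i$, a set $X_{i+1}$ and the *anchors of level $i+1$*. Define

$$U_{i+1}=\{\text{last nodes of those anchors of levels }1,\dots,i+1\text{ that meet }X_{i+1}\}. \qquad (2)$$

A node lies on at most one anchor of each level, so $|U_{i+1}|\le h|X_{i+1}|\le|U_i|/2$. It follows that $\sum_i|U_i|\le2n$ and $U_h=\varnothing$, and hence also $X_h=\varnothing$. Write $X_{>i}=X_{i+1}\cup\dots\cup X_h$.

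**Definition:** For $0\le i<h$, two nodes of $L_0$ belong to the same *class of level $i$* if they are equal or are joined by a chain that avoids $X_{>i}$. The *territory* of such a class $\gamma$ consists of $\gamma$ and all nodes on directed paths that lead from a chance node to $\gamma$ and avoid $X_{>i}$. Classes of different levels are counted as different, even when they are equal as sets.

**Lemma 3:** (a) Two distinct nodes of a class are joined by a chain inside its territory. (b) The nodes of $U_i$ in one class of level $i$ lie in one tree of $T_i$. (c) The territories of one level are pairwise disjoint and can be found in time $O(m)$. (d) Any two classes are nested or disjoint, so at most $2n$ different sets occur as classes.

**Proof:** If a chain between two nodes of $\gamma$ avoids $X_{>i}$, then all its treks have their ends in $\gamma$. This gives (a). Part (b) follows from Lemma 2(b). Part (d) holds because $X_{>i}$ shrinks as $i$ grows.

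For (c), let $W$ be the set of nodes on directed paths of $D_0-X_{>i}$ from a chance node to $L_0$. The nodes of $L_0$ that a given $v\in W$ reaches in $D_0-X_{>i}$ are pairwise joined by treks avoiding $X_{>i}$, so they lie in one class. Since the nodes of $L_0$ are sinks of $D_0$, it follows that no node lies in two territories. It also follows that the two ends of a link inside $W$ lie in the same territory. Together with (a), this shows that the territories are the weakly connected components of the subgraph of $D_0$ induced by $W$, and the single nodes of $L_0\setminus W$. $\square$

## 3. THE MAIN RESULTS

A *query* consists of disjoint sets $J\neq\varnothing$ and $L$, where $L$ is specified by listing $L\triangle L_0$, and of a possibly empty list of *edits*. An edit deletes an existing link, inserts a missing link $u\to v$ with $u<v$, or deletes all links that leave one node. Let $D'$ be the edited dag, and let $K$ be the set (1) taken in $D'$. Every query refers to the original pair $(D,L_0)$. We put

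$$k=|J|+|L\triangle L_0|+(\text{number of edits}),\qquad s=\begin{cases}k&\text{if }L_0=\varnothing,\\ k\lceil\log n\rceil^4&\text{otherwise.}\end{cases}$$

Time and space are measured on a random access machine with words of $O(\log n)$ bits.

We shall reduce a query to finding a connected component of an undirected graph with $O(s)$ nodes. The matrix of this graph is never written down, but it can be multiplied by a vector quickly. We therefore begin with a general procedure for graphs given in this form. It adapts the methods of Ahn, Guha and McGregor [2012] and Auza and Lee [2021] to a finite field.

### Algorithm 1

**Input:** A procedure that multiplies vectors by a symmetric $t\times t$ matrix $M$ over $\mathbb F_p$, where $p>t$ is prime.

**Output:** The components of the graph on $\{1,\dots,t\}$ in which $u\ne v$ are adjacent iff $M_{uv}\neq0$.

(i) Start with the partition into singletons.

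(ii) Number the parts, and let $\Delta$ be the diagonal matrix whose entry at $u$ is the number of the part of $u$. Draw $\rho\in\mathbb F_p^t$ uniformly. If $M\Delta\rho=\Delta M\rho$, return the partition.

(iii) Color each part red or blue by a fair coin. For $i=1,\dots,\lceil\log t\rceil+1$, form a set $S$ by taking each blue node independently with probability $2^{-i}$, draw a fresh $\rho$, and use three products to compute
$$a_u=\sum_{v\in S}M_{uv},\qquad a'_u=\sum_{v\in S}vM_{uv},\qquad a''_u=\sum_{v\in S}\rho_vM_{uv}.$$
Record every pair $(u,v)$ with $u$ red, $v\in S$, $a_u\ne0$, $a'_u=va_u$ and $a''_u=\rho_va_u$.

(iv) Merge the parts joined by recorded pairs, and go to Step (ii).

**Lemma 4:** In expectation, Algorithm 1 uses $O(\log^2 (2t))$ products and $O(t^2\log^2(2t))$ further field operations. It errs with probability $O(t\log^2(2t)/p)$.

**Proof:** The $(u,v)$ entry of $M\Delta-\Delta M$ is $M_{uv}(\Delta_{vv}-\Delta_{uu})$. Thus Step (ii) always stops when no edge joins two parts, and otherwise stops with probability at most $1/p$.

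In Step (iii), for each $u$ with $a_u\ne0$, at most one $v$ satisfies $a'_u=va_u$, and this $v$ does not depend on $\rho$. If $M_{uv}=0$, then $\rho_v$ has the nonzero coefficient $-a_u$ in $a''_u-\rho_va_u$. So a non-edge is recorded for this $u$ and $i$ with probability at most $1/p$.

Call a part *open* if some edge $uv$ leaves it, with $u$ inside. With probability $1/4$, $u$ is red and $v$ is blue. Suppose that $u$ then has $d\ge1$ blue neighbors, and take $i=\lceil\log d\rceil+1$. Then $\theta=d2^{-i}$ lies in $(1/4,1/2]$. The set $S$ contains exactly one neighbor of $u$ with probability at least $\theta(1-\theta)>1/8$, and in that case the corresponding edge is recorded. Hence each open part is red and records a true edge with probability at least $1/32$.

Choose one such edge for every red part that has one. These edges form stars around blue parts, so each of them lowers the number of open parts by at least one. No further merger raises that number. The expected number of open parts therefore shrinks by a factor $31/32$ per round, and the expected number of rounds is $O(\log 2t)$. Summing the costs and error probabilities over the rounds proves the lemma. $\square$

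We turn to the preprocessing. Write $\mathbf 1_Z$ for the indicator vector of a set $Z$, and $e_v$ for a unit vector. Let $\Lambda_0$ be the adjacency matrix of $D_0$. Then $B_0=(\mathrm{Id}-\Lambda_0)^{-1}$ counts the directed paths of $D_0$. Let $\Omega$ be the diagonal matrix with 1 at chance nodes and 0 elsewhere. Let $\Pi_0=\sum_\gamma\mathbf 1_\gamma\mathbf 1_\gamma^{\mathsf T}$, summed over the classes of all levels. Fix a positive integer $c$.

### Algorithm 2

**Input:** A dag $D$ and a set of nodes $L_0$.

**Output:** The data structure used by Algorithm 3.

(i) Construct the forests, anchors, classes and territories of Section 2. For each node, store the forest edges whose chains contain it, and the anchors and territories that contain it. For each class $\gamma$ of level $i$ that meets $U_i$, store the tree of $T_i$ that contains $\gamma\cap U_i$.

(ii) Root the trees and list each $U_i$ tree by tree in preorder. Store the interval of the list occupied by each rooted subtree.

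(iii) Form a *dictionary* of $O(n)$ vectors. It consists of the indicators of each single node, the set of children in $D$ of each node, each prefix of the lists of Step (ii), each set that occurs as a class, and each set $\{1,\dots,v\}\setminus L_0$.

(iv) Choose a prime $p$ uniformly among those between $n^{c+4}$ and $2n^{c+4}$. Store $y^{\mathsf T}Wy' \bmod p$ for all dictionary vectors $y,y'$ and all products $W$ of zero or more consecutive factors of
$$B_0^{\mathsf T}\,\Omega\,B_0\,\Pi_0\,B_0^{\mathsf T}\,\Omega\,B_0. \qquad (3)$$

From now on, liveness, treks, chains and the relation $\sim$ refer to $L$ and $D'_L$, unless $D_0$ is named. Let $\Lambda$ be the adjacency matrix of $D'_L$, and put
$$B=(\mathrm{Id}-\Lambda)^{-1},\qquad G=B^{\mathsf T}\Omega B.$$
The entry $G_{uv}$ counts the treks with ends $u,v$, so $u\sim v$ iff $G_{uv}>0$. A node $b$ is live iff $(B\mathbf 1_L)_b>0$. We first state the query algorithm over the integers. Its implementation modulo $p$ follows the proof of correctness.

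### Algorithm 3

**Input:** A query.

**Data Structure:** The output of Algorithm 2.

**Output:** A nonnegative vector $\varphi$, given implicitly, whose zeros outside $J\cup L$ form the set $K$.

(i) Let $F$ consist of $L\triangle L_0$ and the nodes whose outgoing links are edited. Call a class *damaged* if its territory meets $F$, and *intact* otherwise. Call a forest edge *broken* if its chain meets $F$.

(ii) For each damaged class $\gamma$ of level $i$ that meets $U_i$, *mark* the tree of $T_i$ that contains $\gamma\cap U_i$. Cut the list of each marked tree at both boundaries of the subtree below each broken edge. Every resulting nonempty interval that contains no node of $F$ is a *group*.

(iii) Call a node a *suspect* if it is in $F$ or is the first node of an anchor that meets $F$. Every live suspect is a group by itself. The set $J$ is one further group.

(iv) Define
$$\Pi=\sum_{\gamma\text{ intact}}\mathbf 1_\gamma\mathbf 1_\gamma^{\mathsf T},\qquad \Gamma=G+G\Pi G,\qquad M_{gg'}=\mathbf 1_g^{\mathsf T}\,\Gamma\,\mathbf 1_{g'}.$$
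In the graph in which groups $g,g'$ are adjacent iff $M_{gg'}\ne0$, find the component $R$ that contains $J$.

(v) Return $\varphi=\Gamma\sum_{g\in R}\mathbf 1_g$.

Groups may overlap. A node is *named* if it belongs to an interval group or is a live suspect. The correctness proof rests on part (c) of the next lemma, which says that a trek between unnamed evidence nodes either stays within an intact class or can be rerouted through a named node.

**Lemma 5:** (a) Named nodes are live, and every node of a marked tree that is outside $F$ is named.

(b) Every interval group and every intact class is a subset of $L$, and any two of its distinct nodes are joined by a chain.

(c) Every unnamed node $z\in L$ lies in an intact class. Let $\gamma(z)$ be the one of highest level. If $z,z'\in L$ are unnamed, $z\sim z'$ and $\gamma(z)\ne\gamma(z')$, then $z\sim b\sim z'$ for some named node $b$.

**Proof:** A node outside $F$ has the same outgoing links in $D_0$ and $D'_L$, and it is in $L_0$ iff it is in $L$. Consequently the two dags have the same paths, treks and chains avoiding $F$.

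Each interval of Step (ii) lies in one of the subtrees that remain when the broken edges are deleted. All forest edges at a node of $F$ are broken, so an interval containing such a node contains no other. The remaining intervals lie in $L_0\setminus F\subseteq L$, and their nodes are joined by concatenating the chains of unbroken edges. This proves (a), and (b) for intervals. For intact classes, (b) follows from Lemma 3(a).

Let $z\in L$ be unnamed. The nodes of $F\cap L$ are live suspects, so $z\notin F$, and hence $z\in L_0=U_0$. If the class of $z$ at level 0 were damaged, then $z$ would lie in a marked tree and would be named. So $\gamma(z)$ exists.

Now let $\tau$ be a trek with ends $z,z'$ as in (c). All nodes of $\tau$ are live. If $\tau$ contains a suspect, then that node is named, and (T1) finishes the proof. Assume therefore that it contains none. In particular $\tau$ avoids $F$ and is a trek of $D_0$.

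By symmetry, assume that the level $i$ of $\gamma(z)$ is at least that of $\gamma(z')$. If $\tau$ avoided $X_{>i}$, then $z'$ would lie in the intact class $\gamma(z)$, giving $\gamma(z')=\gamma(z)$. So there is a largest $j>i$ such that $\tau$ meets $X_j$, say at the node $x$. Let $\pi$ be the anchor of $x$ at level $j$, and let $b$ be its last node. Since $x$ is not a suspect, $\pi$ avoids $F$ and is a path of $D'_L$. Following $\tau$ from its top to $x$ and continuing along $\pi$ shows that $z\sim b\sim z'$.

It remains to show that $b$ is named. Let $j'$ be the largest index such that $\pi$ meets $X_{j'}$. Then $j\le j'<h$, and $b\in U_{j'}$ by (2). The trek just constructed between $z$ and $b$ lies in $\tau\cup\pi$, so it is a trek of $D_0$ that avoids $X_{>j'}$. Hence $b$ lies in the class of $z$ at level $j'$. That class is damaged, because $j'>i$. Thus $b$ lies in a marked tree, and $b\notin F$. By (a), $b$ is named. $\square$

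**Theorem 6:** A node $\alpha\notin J\cup L$ belongs to $K$ iff $\varphi_\alpha=0$.

**Proof:** Let $S$ be the set of nodes at which some chain from $J$ ends. The matrices $G$, $\Pi$ and $\Gamma$ are nonnegative. By Lemma 1 it suffices to show that $\alpha\in S$ iff $\varphi_\alpha>0$.

Call $u$ *good* if $u\sim v$ implies $v\in S$. The nodes of $J$ are good, and by (T2) so is every live node of $S$. We claim that if $u$ is good and $\Gamma_{uv}>0$, then $v\in S$. This is clear if $u\sim v$. Otherwise $u\sim z$ and $z'\sim v$ for some $z,z'$ in one intact class. Then $z\in S$, and Lemma 5(b) gives $z'\in S\cap L$. So $z'$ is good and $v\in S$.

Suppose that all nodes of a group $g$ are good, and let $g'$ be an adjacent group other than $J$. By the claim, some node of $g'$ is in $S$. By Lemma 5(a) and (b), all nodes of $g'$ are then in $S$ and live, hence good. By induction, all groups of $R$ consist of good nodes. The claim now shows that $\varphi_\alpha>0$ implies $\alpha\in S$.

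Conversely, take a chain $j\sim l_1\sim\dots\sim l_t\sim\alpha$ with $j\in J$. Whenever two consecutive interior terms $z,z'$ are unnamed and $\gamma(z)\ne\gamma(z')$, insert between them the named node given by Lemma 5(c). Each maximal run of unnamed interior terms now lies in one intact class. The terms $u,u'$ on its two sides therefore satisfy $(G\Pi G)_{uu'}>0$. Deleting these runs leaves a sequence from $j$ to $\alpha$ whose interior terms are named, and whose consecutive terms have a positive entry in $\Gamma$. By induction along this sequence, every term before the last lies in a group of $R$. Hence $\varphi_\alpha>0$. $\square$

We now analyze the complexity. A node lies in at most $h$ territories, on at most $h$ anchors, and on the chains of $O(hq\log^2n)=O(\log^4n)$ forest edges. When $L_0=\varnothing$ there are no such objects at all. In either case there are $O(s)$ damaged classes, broken edges, suspects and groups. The damaged classes, the intervals and the suspects are found from the stored lists in time $O(s^2)$.

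Call a vector *short* if it is given as a linear combination of $O(s)$ dictionary vectors. The vector $\mathbf 1_L$ is short. So is every linear combination of the group indicators, because the indicator of an interval is a difference of two prefix indicators.

**Lemma 7:** Given a short vector $x$, one can compute in time $O(s^2)$ representations of $Bx$ and $\Gamma x$ modulo $p$, from which the inner product with any dictionary vector is obtained in time $O(s)$.

**Proof:** The matrix $\Lambda-\Lambda_0$ vanishes outside the rows in $F$. Write $\Lambda-\Lambda_0=PQ^{\mathsf T}$, where for $f\in F$ column $f$ of $P$ is $e_f$, and column $f$ of $Q$ is the transpose of row $f$ of $\Lambda-\Lambda_0$. The latter is a combination of the indicator of the children of $f$ and the unit vectors of the heads of individually edited links. So the columns of $Q$ have $O(k)$ dictionary terms in total, and
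$$N=\mathrm{Id}-Q^{\mathsf T}B_0P$$
is obtained from the tables in time $O(k^2)$.

Column $f$ of $Q$ is supported on nodes larger than $f$, and $B_0$ is upper triangular. Hence $N$ is upper triangular with unit diagonal. Systems with matrix $N$ or $N^{\mathsf T}$ are therefore solved by substitution in time $O(k^2)$, without division. Multiplying by $\mathrm{Id}-\Lambda_0-PQ^{\mathsf T}$ verifies the identity $B=B_0+B_0PN^{-1}Q^{\mathsf T}B_0$. Thus, for every vector $v$,

$$\begin{aligned}
Bv&=B_0\big(v+PN^{-1}Q^{\mathsf T}B_0v\big),\\
B^{\mathsf T}v&=B_0^{\mathsf T}\big(v+Q(N^{\mathsf T})^{-1}P^{\mathsf T}B_0^{\mathsf T}v\big),\\
\Pi v&=\Pi_0v-\sum_{\gamma\text{ damaged}}(\mathbf 1_\gamma^{\mathsf T}v)\,\mathbf 1_\gamma .
\end{aligned}\qquad (4)$$

Let $W_1,\dots,W_7$ be the factors of (3), read from right to left. Apply the seven factors of $G\Pi G=B^{\mathsf T}\Omega B\,\Pi\,B^{\mathsf T}\Omega B$ to $x$ one at a time. After $t$ factors we keep the result in the form
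$$v=\sum_{i=0}^{t}W_t\cdots W_{i+1}\,y_i,$$
where each $y_i$ is short and the product is empty for $i=t$. The inner product of a dictionary vector with $v$, or with $W_{t+1}v$ when $t<7$, takes $O(s)$ table lookups.

By (4), the next factor requires $O(s)$ such inner products and at most one triangular system. For $B$ or $B^{\mathsf T}$, it adds a short vector to $y_t$ and sets $y_{t+1}=0$. For $\Pi$, it creates a short $y_{t+1}$. For $\Omega$, it only sets $y_{t+1}=0$. Each step therefore preserves the form and takes time $O(s^2)$. The results for $t=1,3,7$ are $Bx$, $Gx$ and $G\Pi Gx$. $\square$

**Theorem 8:** Fix a positive integer $c$. For every dag $D$, with or without deterministic nodes, and every $L_0\subseteq V$, a data structure of $O(n^2)$ words can be built in expected time $\min\{O(nm),\,n^{\omega+o(1)}\}$ with the following property. Any query is processed in expected time $O(s^2\log^2(2s))$. Afterwards, with probability $1-O(n^{-c})$, both of the following hold.

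(a) For every node $\alpha$, membership of $\alpha$ in $K$ is decided correctly in time $O(s)$. In particular, $K$ is found in time $O(sn)$.

(b) For every interval $A\subseteq\{1,\dots,n\}$, the $r$ nodes of $A\setminus(J\cup L)$ that are not $d$-separated from $J$ by $L$ are listed in time $O(s(1+r\log n))$.

**Proof:** We run Algorithm 3 modulo $p$. Lemma 7 with $x=\mathbf 1_L$ tests all suspects for liveness in time $O(s^2)$. To multiply $M$ by a vector $(\xi_g)$, apply Lemma 7 to $x=\sum_g\xi_g\mathbf 1_g$ and take the inner products of $\Gamma x$ with the group indicators. These have $O(s)$ dictionary terms in total, so one product costs $O(s^2)$. By Lemma 4, Algorithm 1 performs Step (iv) in expected time $O(s^2\log^2(2s))$. One more use of Lemma 7 represents $\varphi$, and (a) is answered by evaluating $e_\alpha^{\mathsf T}\varphi$ when $\alpha\notin J\cup L$.

For (b), evaluate $\varphi$ at the nodes of $J\cup(L\triangle L_0)$ while processing the query, which takes time $O(ks)$. The indicator of $A\setminus L_0$ is a difference of two dictionary vectors. It differs from the indicator of $A\setminus(J\cup L)$ only at the nodes just evaluated. So the sum of $\varphi$ over $A\setminus(J\cup L)$ is obtained in time $O(s)$. Over the integers, this sum is nonzero iff $A$ contains a node to be listed. Recursively halving the intervals with nonzero sum lists all $r$ nodes with $O(1+r\log n)$ such sums.

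Next we bound the error. Consider the integers whose vanishing matters in the exact execution of the query. They are the entries of $B\mathbf 1_L$, the entries of $M$, and the interval sums above. There are at most $3n+1$ groups, so there are $O(n^2)$ such integers, and they do not depend on $p$. A dag has at most $2^n$ directed paths between two nodes, so each of these integers is at most $2^{O(n)}$. Hence only $O(n^3)$ primes divide a nonzero one among them. The prime $p$ is drawn from $\Omega(n^{c+4}/\log n)$ candidates, so it is one of these with probability $O(n^{-c})$. Algorithm 1 also errs with probability $O(n^{-c})$. Outside these two events, every test agrees with the exact execution, and Theorem 6 applies.

It remains to analyze Algorithm 2. The tables occupy $O(n^2)$ words, and the lists of Step (i) occupy $O(n\log^4n)=O(n^2)$ words. The prime is found by sampling and primality testing in expected polylogarithmic time.

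Step (i) uses $O(\log^3n)$ maximum flows of total value $O(n)$. Each flow is decomposed into paths in time $O(m+nq)$. With augmenting paths, the whole step takes time $O(nm)$. Alternatively, it takes time $m^{1+o(1)}$, because a maximum flow in a network with $O(m)$ arcs and polynomially bounded integer capacities can be computed deterministically in that time [van den Brand et al. 2023].

In Step (iv), a vector is multiplied by $B_0$ or $B_0^{\mathsf T}$ in time $O(m)$ by substitution. It is multiplied by $\Pi_0$ in time $O(n)$ by one pass up and one pass down the inclusion forest of the distinct class sets, counted with their multiplicities. Its inner products with the whole dictionary take time $O(m)$. So the tables are filled in time $O(nm)$. They can also be filled by a constant number of products and triangular inversions of matrices of order $O(n)$, in time $n^{\omega+o(1)}$. $\square$

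The error bound extends, by a union bound, to a sequence of queries chosen in the light of earlier answers. Correct answers are unique, so up to the first error the sequence is the one that an exact algorithm would have received.

Theorem 8 also verifies individual statements. The statement $I(J,L,Z)_D$ holds iff $Z\subseteq K$, so it is decided in expected time $\tilde O(k^2+k|Z|)$. With $L_0=\varnothing$, every statement that mentions $t$ variables is decided in expected time $O(t^2\log^2t)$. If the linear time algorithm is run alongside ours and the first to finish is used, no query costs more than a constant times what it did before.

The same bounds hold for sensitivity to parameters. For a network of chance nodes, Geiger et al. [1989] attach a dummy parent to every node. They show that the parameters which may be needed for $P(x_J\mid x_L)$ are those of the nodes whose dummy parent is not $d$-separated from $J$ by $L$.

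**Corollary 9:** For a network of chance nodes, and with the preprocessing and error bounds of Theorem 8, the $r$ nodes whose parameters may be needed for $P(x_J\mid x_L)$ are listed in time $O(s(1+r\log n))$, after expected time $O(s^2\log^2(2s))$ for the query.

**Proof:** Number the dummy parents first, and apply Theorem 8(b) to the augmented dag with $A$ the set of dummy parents. $\square$

As an example of Algorithm 3, take the dag $1\to4\leftarrow2\to5\leftarrow3$ of chance nodes, with $L_0=\{4,5\}$ and $J=\{1\}$. All the sets $X_i$ are empty, $T_0$ is the single edge $\{4,5\}$, and $\{4,5\}$ is a class at every level. For $L=L_0$ the only group is $J$. Since $G_{14}\Pi_{45}G_{53}>0$, node 3 is found to be connected to node 1 without either evidence node being visited. For $L=\{4\}$ we have $F=\{5\}$, all classes are damaged, and the edge is broken. The suspect 5 is no longer live, so the groups are $J$ and $\{4\}$, and they are adjacent. The vector $\varphi=G(e_1+e_4)$ is positive at 2 and 5 and zero at 3, so $K=\{3\}$.

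The space bound is optimal up to a logarithmic factor. Consider a dag whose links all lead from one half of the nodes to the other half. For $u$ in the first half and $v$ in the second, $I(u,\varnothing,v)_D$ holds iff the link $u\to v$ is absent. The answers therefore encode $\Omega(n^2)$ arbitrary bits. In the same dag, deciding $I(J,\varnothing,Z)_D$ for subsets of the two halves is the online Boolean vector-matrix-vector problem of Henzinger et al. [2015], so a query exponent below 2 would carry over to that problem. We do not prove that the exponent 2 is optimal, and we do not know how to remove the randomization.

We close by comparing Theorem 8 with earlier work. The algorithm of Geiger et al. [1989], Bayes-ball [Shachter 1998] and their recent generalizations [Wienöbst et al. 2025] search the network anew for each query. The Monte Carlo oracle of van den Brand and Saranurak [2019] absorbs $f$ arc changes in an arbitrary directed graph in time $O(f^\omega)$, and then answers a reachability question in time $O(f^2)$. It applies to the state graph of Lemma 2 once each state is split so that observing a node changes $O(1)$ arcs. This gives the bound quoted in Section 1. The state graph has cycles, and that oracle inverts a general matrix of order $f$. Our method separates the directed part of the problem, which needs only triangular systems, from the symmetric part, which needs only undirected connectivity. The use of a low-rank correction comes from their work and that of Sankowski [2004]. Counting the paths of a dag modulo a random prime is due to King and Sagert [2002], and the formula for $G$ is the trek rule of Wright [1934].

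For undirected graphs, connectivity after $k$ nodes are switched off or on can already be handled in time $\tilde O(k^2)$, even deterministically [Duan and Pettie 2020; Long and Saranurak 2022; Long and Wang 2024]. This is the special case of our problem in which every edge is replaced by an observed common child of its ends. Those oracles do not give Theorem 8 through the moral graph of Lauritzen et al. [1990], because that graph depends on the ancestors of the evidence, and withdrawing one observation can remove most of it. We take from them the hierarchy of forests, the splitting of trees into intervals, and the replacement of untouched components by cliques. Long and Wang build their forests from flows of low congestion, and Bhattacharya et al. [2026] observed that the forests may pass through the removed set. The binary numbering in Lemma 2 is the isolating cut device of Li and Panigrahi [2020]. What is added here is the system of anchors, with rule (2) and Lemma 5(c), and its combination with trek counting. A change of evidence may alter the liveness of almost every node, but with the anchors only $O(k\log n)$ nodes have to be tested.
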